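# A Short Proof of the Rank-Revealing Property of Randomized Unpivoted QLP, with a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized Unpivoted QLP (RU-QLP) approximates the singular value decomposition (SVD) by random sampling and unpivoted QR factorizations. The main theorem of Kaloorazi, Liu, Chen, de Lamare and Rahardja [1, Theorem 1] bounds the two diagonal blocks of its triangular factor. For matrices of exact rank $k$, we prove that theorem as printed. For matrices of numerical rank $k$, which is the intended setting, both of its estimates are false, as a $3\times3$ example shows. We prove a corrected theorem and show that each of the three corrections is necessary. The proof applies the min-max principle to one subspace and to its orthogonal complement. It bounds every singular value of both blocks, and both bounds are attained. The same argument gives the principal-angle bounds of [1, Theorems 2–4] at full strength.

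## I. Introduction

A triangular factorization reveals the rank of a matrix if its leading block carries the large singular values and its trailing block is small. Deterministic methods arrange this by column pivoting, which requires much data movement. RU-QLP [1], [2] avoids pivoting by first multiplying the matrix by an orthonormal basis of a random sample of its row space.

Theorem 1 of [1] asserts that the resulting factor $R$ is rank-revealing. In the notation of Section IV, it states that, for $i=1,\dots,k$,

$$
\sigma_i\ge\sigma_i(R_{11})\ge\frac{\sigma_i}{\sqrt{1+\delta_i^{4q+4}\tau_d^2}},\tag{P1}
$$

$$
\|R_{22}\|_{2,F}\le\Big(1+\frac{\delta_k^{2q+1}\tau_d}{1+\gamma^{4q+4}\tau_d^2}\Big)\|\Sigma_\perp\|_{2,F}.\tag{P2}
$$

Here $R_{11}$ is $k\times k$, $q$ counts power iterations, $\delta_i=\sigma_{k+1}/\sigma_i$, and $\gamma=\sigma_n/\sigma_1$. The number $\tau_d$, written $\|\widehat\Phi_2\widehat\Phi_1^\dagger\|_2$ in [1], measures the quality of all $d$ random samples together.

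### A. Contributions

First, we show that (P1) and (P2) can fail when $\sigma_{k+1}>0$, so the printed statement has no proof in that setting. It becomes true after three changes:

1. The exponent $4q+4$ in (P1) becomes $4q+2$.
2. The denominator in (P2) is replaced by its square root.
3. The number $\tau_d$ becomes $\tau_k$, which uses only the first $k$ samples. Without oversampling this changes nothing.

No change can be omitted, even if the other two are made.

Second, we give a short proof of a result stronger than the corrected statement. Its only tools are the min-max principle and an inequality between two weighted means. It needs no auxiliary QR factorization, block formula for a projector, Woodbury identity or semidefinite ordering. It uses no result of [1] and no earlier error bound for randomized methods.

Third, we obtain Theorems 2–4 of [1], which are correct, from the same subspace.

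### B. Overview

Section II fixes notation and discusses earlier work. Section III recalls the algorithm. Section IV states the results, Section V gives the counterexamples, and Section VI concludes. The main proof is in Appendix A.

## II. Background

### A. Notation and Conventions

Let $A\in\mathbb R^{m\times n}$, $m\ge n$, have singular values $\sigma_1\ge\dots\ge\sigma_n$ with $\sigma_k>0$. Its reduced SVD is

$$
A=U\Sigma V^T=U_k\Sigma_kV_k^T+U_\perp\Sigma_\perp V_\perp^T .
$$

We assume no gap between $\sigma_k$ and $\sigma_{k+1}$. The range of $M$ is $\mathcal R(M)$. Its $j$th largest singular value is $\sigma_j(M)$, taken as zero if $j$ exceeds a dimension of $M$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. A statement with $\|\cdot\|_{2,F}$ holds in both the spectral and Frobenius norms.

We use the Courant–Fischer min-max principle [3] in the following form:

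- If $\|Mc\|\ge\mu\|c\|$ on a subspace of dimension $i$, then $\sigma_i(M)\ge\mu$.
- If $\|Mc\|\le\mu\|c\|$ on a subspace of codimension at most $j-1$, then $\sigma_j(M)\le\mu$.

In particular, multiplication by a matrix of norm at most one increases no singular value.

### B. Deterministic Methods

Testing subspace iteration on vectors with prescribed leading coordinates is classical; see Rutishauser [4] and Parlett [5, Chapter 14]. Our bound for the leading block is a Ritz value estimate of the form given by Knyazev [6, (1.1.10) and Chapter 2], and we claim no novelty for it. Our treatment of the trailing block is suggested by another classical fact: the orthogonal complements in subspace iteration undergo inverse iteration [7].

### C. Randomized Methods

The normalization of the sample by a pseudoinverse, with which our proof begins, is taken from Halko, Martinsson and Tropp [8, Theorem 9.1]. They go on to estimate the blocks of an explicit projector, as does [1]. Gu [9, Theorem 4.3] bounds the individual leading singular values. Saibaba [10] reproves such bounds by interlacing and multiplicative singular value inequalities, and also bounds the principal angles.

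Ballard, Demmel, Dumitriu and Rusciano [11] analyze the diagonal blocks of a randomized URV factorization. Demmel, Grigori and Rusciano [12, Proposition 4.3] extend the residual bound of [8] to every singular value. These are the closest precedents we know for our trailing-block bound (5), which we have not found in this form. Here it needs no separate machinery, because its proof is the transpose of the proof for the leading block.

Heavner, Chen, Gopal and Martinsson [13] observe that unpivoted QR passes no information from the extra samples to the leading columns. This is the reason for the third correction.

## III. Randomized Unpivoted QLP

### A. Description

Let $k\le d<n$, $q\ge0$ and $s=2q+1$. RU-QLP proceeds as follows:

1. Draw a standard Gaussian matrix $\Phi\in\mathbb R^{m\times d}$.
2. Orthonormalize $(A^TA)^qA^T\Phi=V\Sigma^sU^T\Phi$ to obtain $\bar P\in\mathbb R^{n\times d}$.
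3. Compute the unpivoted QR factorizations $A\bar P=QR$ and $R^T=\widetilde P\widetilde R$.
4. Return $Q$, $L=\widetilde R^T$ and $P=\bar P\widetilde P$.

Arithmetic is exact. Since the method of [1] uses only unpivoted QR, we perform Step 2 that way too. Example 2 shows that no other choice of basis rescues (P1).

### B. Relation to Orthogonal Iteration

In an unpivoted QR factorization, the first $r$ columns of the input lie in the span of the first $r$ columns of the orthonormal factor. This holds even for rank-deficient input. Hence, if $\Phi_{(r)}$ and $\bar P_1$ consist of the first $r$ columns of $\Phi$ and $\bar P$,

$$
\mathcal R(V\Sigma^sU^T\Phi_{(r)})\subseteq\mathcal R(\bar P_1).\tag{1}
$$

By induction, (1) also holds if one orthonormalizes between multiplications, as in [1, Algorithm 2].

## IV. Theoretical Analysis

Fix $r$ with $k\le r\le d$, and partition after $r$ columns:

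$$
A[\bar P_1\ \ \bar P_2]=[Q_1\ \ Q_2]\begin{bmatrix}R_{11}&R_{12}\\0&R_{22}\end{bmatrix},\qquad E=(I-Q_1Q_1^T)A.\tag{2}
$$

The partition in [1] is $r=k$. Assume that $U_k^T\Phi_{(r)}$ has rank $k$, which holds with probability one, and put

$$
F=(U_\perp^T\Phi_{(r)})(U_k^T\Phi_{(r)})^\dagger,\qquad \tau_r=\|F\|.
$$

For $1\le i\le k$ and $1\le j\le n-k$, define

$$
\alpha_i=\Big(\frac{\sigma_{k+1}}{\sigma_i}\Big)^{s}\tau_r,\qquad
\beta_j=\Big(\frac{\sigma_{k+j}}{\sigma_k}\Big)^{s}\tau_r.\tag{3}
$$

The deterministic proofs use only $\|F\|\le\tau_r$. They therefore remain valid if $\tau_r$ is defined with $U_\perp$ completed to $m-k$ columns.

### A. $R$ Reveals the Numerical Rank of $A$

**Theorem 1.** *Under the assumptions above, for $1\le i\le k$ and $1\le j\le n-k$,*

$$
\sigma_i\ \ge\ \sigma_i(R_{11})\ \ge\ \sqrt{\frac{\sigma_i^2+\sigma_n^2\alpha_i^2}{1+\alpha_i^2}},\tag{4}
$$

$$
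\sigma_j(R_{22})\ \le\ \sigma_j(E)\ \le\ \sigma_{k+j}\sqrt{\frac{1+\beta_j^2}{1+(\sigma_{k+j}/\sigma_1)^2\beta_j^2}}.\tag{5}
$$

*Proof.* See Appendix A.

Example 1 attains the lower bound in (4) and the upper bound in (5) simultaneously. With $r=k$, the next statement is the corrected form of [1, Theorem 1 and Corollary 1].

**Corollary 1.** *For $1\le i\le k$,*

$$
\sigma_i\ge\sigma_i(R_{11})\ge\frac{\sigma_i}{\sqrt{1+\delta_i^{4q+2}\tau_r^2}},\tag{6}
$$

$$
\|R_{22}\|_{2,F}\le\|E\|_{2,F}\le\Big(1+\frac{\delta_k^{2q+1}\tau_r}{\sqrt{1+\gamma^{4q+4}\tau_r^2}}\Big)\|\Sigma_\perp\|_{2,F}.\tag{7}
$$

*The corresponding blocks $L_{11}$ and $L_{22}$ of $L$ satisfy the same bounds.*

*Proof.* Dropping $\sigma_n^2\alpha_i^2$ from (4) gives (6). Put $\rho=\delta_k^s\tau_r$ and $D=1+\gamma^{2s+2}\tau_r^2$. We have $\beta_j\le\rho$ and $(\sigma_{k+j}/\sigma_1)\beta_j\ge\gamma^{s+1}\tau_r$. The square root in (5) is therefore at most

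$$
\sqrt{(1+\rho^2)/D}\le1+\rho/\sqrt D
$$

for every $j$. Since $E$ has rank at most $n-k$ (Appendix A), (7) follows.

For $L$, triangularity gives $R_{11}=L_{11}\widetilde P_{11}^T$ and $L_{22}=R_{22}\widetilde P_{22}$, where the blocks of $\widetilde P$ have norm at most one. Finally, $L=Q^TAP$ gives $\sigma_i(L_{11})\le\sigma_i(L)\le\sigma_i$. ∎

**Remark 1.** If $A$ has exact rank $k$, then (4) and (5) give $\sigma_i(R_{11})=\sigma_i$ and $R_{22}=0$. This is exactly what (P1) and (P2) assert in that case.

**Remark 2.** The denominator of (P2) may be kept in (7) whenever $\rho\le2$ or $\gamma=0$. In either case

$$
(D+\rho)^2-D(1+\rho^2)=D(D-1)+\rho\big(2D-\rho(D-1)\big)\ge0,
$$

so $\sqrt{(1+\rho^2)/D}\le1+\rho/D$.

**Remark 3.** Oversampling does benefit the whole triangular factor. Taking $r=d$ gives (6) for $\sigma_i(R)=\sigma_i(L)$ with the original $\tau_d$.

### B. Bounds for Principal Angles

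**Theorem 2.** *Take $r=d$, and let $(Z,W,h)$ be either $(P,V,2q+1)$ or $(Q,U,2q+2)$. Let $\theta_1\le\dots\le\theta_k$ be the principal angles between $\mathcal R(Z)$ and $\mathcal R(W_k)$, and let $w_i$ be the $i$th column of $W$. Then, for $1\le i\le k$,*

$$
\max\{\sin\theta_i,\ \sin\angle(\mathcal R(Z),w_i)\}\le\frac{\delta_i^h\tau_d}{\sqrt{1+\delta_i^{2h}\tau_d^2}},\tag{8}
$$

$$
\|\operatorname{diag}(\sin\theta_1,\dots,\sin\theta_k)\|_{2,F}\le\frac{\delta_k^{h-1}\tau_d\,\|\Sigma_\perp\|_{2,F}}{\sigma_k\sqrt{1+\gamma^{2h}\tau_d^2}}.\tag{9}
$$

*Proof.* See Appendix B.

Since $\gamma\le\delta_i$, this contains Theorems 2, 3 and 4 of [1] as printed. The bound on $\sin\theta_i$ goes back to [10, Theorem 1].

### C. Bounds for Low-Rank Approximation Errors

For $r=d$ we have $E=A-QQ^TA$. Thus (7) is the bound on this error in [1, Theorem 5], with the square root inserted. Example 2 shows that the printed denominator fails there too. We do not treat the other parts of that theorem or the expectation bounds of [1].

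### D. Probabilistic Bounds

The third correction calls for an estimate of $\tau_k$.

**Theorem 3.** *Let $0<\varepsilon<1$. With probability at least $1-\varepsilon$, we have $\tau_k\le4\sqrt{kn}/\varepsilon$. On that event, for $r=k$ and all $i,j$ as in Theorem 1,*

$$
\sigma_i(R_{11})\ge\sigma_i/K,\qquad \sigma_j(R_{22})\le K\sigma_{k+j},\qquad K=\sqrt{1+16kn\,\delta_k^{4q+2}/\varepsilon^2}.
$$

*Proof.* See Appendix C.

The qualitative conclusion of [1] therefore stands. RU-QLP reveals the rank up to a polynomial factor, and this factor tends to one as $q$ grows if $\sigma_{k+1}<\sigma_k$.

## V. Examples

Take $k=1$, $d=2$, any $q\ge0$, and

$$
A=\operatorname{diag}(1,\delta,\delta),\qquad \Phi=[\,e_1+te_2\ \ \ g\,],\qquad 0<\delta<1,\quad t>0,
$$

where the column $g$ is chosen below. Then $\gamma=\delta_1=\delta$ and $\tau_k=t$. Put $\rho=\delta^st$. The first column of $\bar P$ is proportional to $e_1+\rho e_2$, so

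$$
R_{11}^2=\frac{1+\delta^2\rho^2}{1+\rho^2}.\tag{10}
$$

If $\mathcal R(\Phi)=\operatorname{span}(e_1,e_2)$, then $\bar P$ spans the same plane and $|R_{11}R_{22}|=\delta$. In that case

$$
R_{22}^2=\delta^2\,\frac{1+\rho^2}{1+\delta^2\rho^2}.\tag{11}
$$

**Example 1 (sharpness, the exponent and the denominator).** Let $g=e_2$. Then $\tau_d=\tau_k=t$, and (10) and (11) attain the bounds of Theorem 1 for all $\delta$, $t$ and $q$.

Now take $\delta=1/10$ and $t=10^{2q+2}$, so that $\rho=10$. Both printed estimates fail.

| Quantity | True value | Printed claim |
|---|---|---|
| $\lvert R_{11}\rvert$ | $\sqrt{2/101}<0.15$ | at least $1/\sqrt2$, by (P1) |
| $\lvert R_{22}\rvert$ | $\sqrt{101/200}>0.71$ | at most $0.6$, by (P2) in the spectral norm |

The Frobenius version of (P2) fails as $t\to\infty$, since $|R_{22}|\to1$ while the bound tends to $\sqrt2/10$. Because $\tau_d=\tau_k$ here, the first two corrections are needed even after the third is made.

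**Example 2 (any orthonormal basis).** Keep $\delta=1/10$ and $t=10^{2q+2}$, and let $g=e_3$. Again $\tau_d=t$. The singular values of $A\bar P$ are $\sqrt{2/101}$ and $1/10$, whichever orthonormal basis $\bar P$ is chosen. Hence $|R_{11}|\le\|R\|<0.15$, and (P1) fails for every basis.

Here $\mathcal R(Q)^\perp$ is spanned by $e_1-e_2$. Thus $\|A-QQ^TA\|=\sqrt{101/200}$, whereas [1, Theorem 5] claims at most $0.6$.

**Example 3 (oversampling).** Let $g=te_1-e_2$. The first row of $\Phi$ is orthogonal to the other two, so $\tau_d=0$. With $\tau_d$ in place of $\tau_k$, (6) and (7) would give $|R_{11}|=1$ and $|R_{22}|\le\delta$. By (10) and (11), both conclusions are false for every $t>0$.

All these violations are strict and persist under small changes of $\Phi$. They therefore occur with positive probability for Gaussian $\Phi$.

**Remark 4.** The three corrections correspond, in order, to three steps in [1, Appendix A], whose notation we use here.

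1. The block $\Sigma_k\bar S\Sigma_k$ is treated as a submatrix after the matrix containing it has been compressed by $V^T\bar P_1$.
2. A squared norm $\|M\|^2$ is equated with $\|M^TM\|^2$.
3. The identity $Q_1Q_1^T=\dot Q_1\dot Q_1^T$ is inferred from $QQ^T=\dot Q\dot Q^T$.

## VI. Conclusion

The rank-revealing property of RU-QLP follows from two min-max estimates, one on a subspace of the sample and one on its orthogonal complement. They prove the main theorem of [1] for exact rank $k$. For numerical rank $k$, where the printed theorem is false, they give a corrected statement and attainable bounds on the individual singular values of both blocks.

## Appendix A. Proof of Theorem 1

If $\lambda\ge\mu$ and the vectors $v,w$ satisfy $\|w\|\le t\|v\|$, then

$$
\lambda\|v\|^2+\mu\|w\|^2\ \ge\ \frac{\lambda+\mu t^2}{1+t^2}\,\big(\|v\|^2+\|w\|^2\big),\tag{12}
$$

because the difference of the two sides is $(\lambda-\mu)(t^2\|v\|^2-\|w\|^2)/(1+t^2)$.

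Multiply the sample matrix in (1) on the right by $(U_k^T\Phi_{(r)})^\dagger\Sigma_k^{-s}$. This shows that $\mathcal R(\bar P_1)$ contains the $k$ independent columns of

$$
X=V_k+V_\perp J,\qquad J=\Sigma_\perp^sF\,\Sigma_k^{-s}.
$$

By (3), the first $i$ columns of $J$ form a matrix of norm at most $\alpha_i$. Likewise, rows $j,\dots,n-k$ of $J$ form a matrix of norm at most $\beta_j$.

**The leading block.** Let $x=Xy$, where $y$ vanishes after its $i$th entry. Then $\|Jy\|\le\alpha_i\|y\|$, so (12) gives

$$
\|Ax\|^2\ \ge\ \sigma_i^2\|y\|^2+\sigma_n^2\|Jy\|^2\ \ge\ \frac{\sigma_i^2+\sigma_n^2\alpha_i^2}{1+\alpha_i^2}\,\|x\|^2 .
$$

These vectors $x$ fill an $i$-dimensional subspace of $\mathcal R(\bar P_1)$. For $x=\bar P_1c$ we have $\|x\|=\|c\|$ and $\|Ax\|=\|R_{11}c\|$. The min-max principle gives the lower bound in (4). The upper bound holds because $R_{11}=Q_1^TA\bar P_1$.

**The trailing block.** By (2), $E\bar P_1=0$. Hence $EX=0$, and $E$ has rank at most $n-k$. For $z\in\mathbb R^m$, put $u=(I-Q_1Q_1^T)z$, so that

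$$
E^Tz=A^Tu=V_ka+V_\perp b,\qquad a=\Sigma_kU_k^Tu,\quad b=\Sigma_\perp U_\perp^Tu .
$$

The equation $X^TE^Tz=0$ says that $a=-J^Tb$.

Restrict $z$ to the subspace on which $b_1=\dots=b_{j-1}=0$. It has codimension at most $j-1$, and on it $\|a\|\le\beta_j\|b\|$ and $\|b\|\le\sigma_{k+j}\|U_\perp^Tu\|$. If $\sigma_{k+j}=0$, then $E^Tz=0$ on this subspace. Otherwise (12) gives

$$
\|z\|^2\ \ge\ \|U^Tu\|^2\ \ge\ \frac{\|b\|^2}{\sigma_{k+j}^2}+\frac{\|a\|^2}{\sigma_1^2}\ \ge\ \frac{\sigma_{k+j}^{-2}+\sigma_1^{-2}\beta_j^2}{1+\beta_j^2}\,\|E^Tz\|^2 .
$$

In both cases the min-max principle gives the bound on $\sigma_j(E)$ in (5). Finally, $R_{22}=Q_2^TE\bar P_2$, so $\sigma_j(R_{22})\le\sigma_j(E)$. ∎

## Appendix B. Proof of Theorem 2

Put $J_h=\Sigma_\perp^hF\Sigma_k^{-h}$ and $f(t)=t/\sqrt{1+t^2}$. The columns of $W_k+W_\perp J_h$ lie in $\mathcal R(Z)$, since this matrix is $X$ when $Z=P$ and $AX\Sigma_k^{-1}$ when $Z=Q$.

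The sines of the principal angles are the singular values of $N=(I-ZZ^T)W_k$ [14]. For $y\ne0$, the angle between $W_ky$ and $W_ky+W_\perp J_hy\in\mathcal R(Z)$ has tangent $\|J_hy\|/\|y\|$. Therefore

$$
\|J_hy\|\le t\|y\|\quad\Longrightarrow\quad\|Ny\|\le f(t)\|y\|.
$$

If $y$ vanishes after its $i$th entry, we may take $t=\delta_i^h\tau_d$. The min-max principle bounds $\sin\theta_i=\sigma_{k-i+1}(N)$, and the choice $y=e_i$ bounds the other angle in (8).

If instead the first $j-1$ entries of $J_hy$ vanish, we may take $t=(\sigma_{k+j}/\sigma_k)^h\tau_d$, which is at least $\gamma^h\tau_d$. So, for $j\le n-k$,

$$
\sigma_j(N)\le f(t)\le\frac{\delta_k^{h-1}\tau_d\,\sigma_{k+j}}{\sigma_k\sqrt{1+\gamma^{2h}\tau_d^2}}.
$$

The matrix $N$ vanishes on the kernel of $J_h$, so its rank is at most $n-k$. This proves (9). ∎

## Appendix C. Proof of Theorem 3

The matrices $G=U_k^T\Phi_{(k)}$ and $H=U_\perp^T\Phi_{(k)}$ are independent and standard Gaussian, of sizes $k\times k$ and $(n-k)\times k$. We use two published estimates:

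- $\mathbb P(\|G^{-1}\|\ge x)\le2.35\sqrt k/x$ for $x>0$ [15, Theorem 3.3].
- $\mathbb E\|H\|\le\sqrt k+\sqrt{n-k}$ [8, Proposition 10.1].

Since $\tau_k\le\|H\|\,\|G^{-1}\|$, conditioning on $H$ gives

$$
\mathbb P(\tau_k\ge T)\le\frac{2.35\sqrt k\ \mathbb E\|H\|}{T}\le\frac{2.35\sqrt{2kn}}{T}.
$$

This is less than $\varepsilon$ for $T=4\sqrt{kn}/\varepsilon$. The remaining claims follow from Theorem 1, because $\alpha_i,\beta_j\le\delta_k^s\tau_k$. ∎
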